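# Federated Spectral Estimation with Learned Targets: Recovery from Any Start within 45 Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

FLICKER (Wang, 2026) computes a singular vector of a matrix held by several servers by gradient descent on the residual $\|Av-\lambda v\|^2$. The target $\lambda$ must be supplied in advance. We ask what is recovered when the target is learned from the same loss. The iteration then recovers every spectral subspace, leading or interior, from any start whose principal angles to that subspace are all below $45^\circ$. This radius does not depend on the spectrum, and no procedure can have a larger one. The communication per iteration is unchanged, and the dependence on the spectral gap is that of FLICKER with exact targets.

We also study starts outside this radius. From a Gaussian start, the single-vector iteration converges for every matrix at the exact-target rate, up to a logarithm. A second feedback rule converges to the eigenvector at any prescribed quantile of the starting vector's spectral weights. Randomly perturbed targets select a subspace with exactly known inclusion probabilities. For bipartite networks, the results give consistent community recovery without a large or representative reference server, including when the relevant singular vectors are not the leading ones.

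## 1 Introduction

Spectral clustering represents the nodes of a network by a few singular vectors of its adjacency matrix. A rough version of this representation is often available, from one institution's data or from imperfect labels. The task is then to find the singular subspace of the full matrix that the rough version approximates.

For the leading subspace, orthogonal iteration solves this problem, and gradient methods also have broad guarantees (Alimisis and Vandereycken, 2024). For a general subspace, the standard tools are Newton and Rayleigh quotient iterations (Demmel, 1987; Absil et al., 2004). They require linear solves, and their guaranteed regions of convergence shrink as the spectral gap closes. In a federated system, one would prefer a method that uses only matrix–vector products and tolerates a crude start.

### 1.1 Targets in Federated Spectral Estimation

Wang (2026) considers a bipartite adjacency matrix $B$ whose rows are divided among $K$ servers. With $A=B^\top B$, FLICKER repeatedly applies $I-\eta(A-\lambda I)^2$ and converges to the eigenvector whose eigenvalue is nearest to $\lambda$. It is a federated form of the folded spectrum method (Wang and Zunger, 1994). To select a given eigenvalue, the target must be accurate on the scale of the gap. Wang obtains targets by a grid search, or by rescaling the singular values of a server that holds a representative constant fraction of the rows.

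The loss depends on $\lambda$ as well as on $v$, and its minimizer in $\lambda$ is the Rayleigh quotient. FLICKER already computes this number in every iteration, but only reports it. We ask: *if the target is learned, which singular directions does the iteration recover?*

The joint loss is known. It is the energy variance used in quantum Monte Carlo (Umrigar et al., 1988). Absil et al. (2004) used its gradient flow on subspaces to stabilize Newton's method, and observed that the basins of this flow stay large when gaps close. Shen (2026) studies the single-vector flow and shows, among other things, that the loss has no local minimum with positive residual.

For one vector, the $45^\circ$ property of the flow follows from the fact that a median lies within one standard deviation of the mean. We recall this case being treated by Absil et al. and do not claim it. To our knowledge, neither the corresponding theorem for subspaces nor a rate from a random start was known.

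### 1.2 Our Contribution and Organization

- We prove that learned targets recover any spectral subspace from any start within $45^\circ$ (Theorem 1). The result holds for the discrete algorithm and for arbitrarily interlaced spectra. The radius is optimal.
- We prove that the single-vector iteration has logarithmic cumulative loss from a Gaussian start, with no assumption on the spectrum (Theorem 2).
- We give two exact selection laws beyond $45^\circ$: a deterministic quantile law for one vector (Theorem 3), and a proportional law for subspaces in continuous time (Theorem 4).
- We derive a misclustering bound for bipartite networks that holds simultaneously for all admissible starts (Theorem 5).

Section 2 presents the algorithms and their convergence, and Section 3 applies them to community detection. Section 4 proves Theorem 1 and states the statistical guarantee. The remaining proofs are in the supplementary material. We report no numerical experiments.

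## 2 Federated Learning of Eigenvectors without Targets

Let $A\in\mathbb R^{m\times m}$ be symmetric, with spectrum in a known interval $[\lambda_-,\lambda_-+W]$. In the federated setting, $A=\sum_kB_k^\top B_k$. There we may take $\lambda_-=0$ and let $W$ be the largest row sum of $B$ times its largest column sum.

The *gap* of an invariant subspace $\mathcal U$ is the smallest distance between an eigenvalue of $A$ on $\mathcal U$ and one on $\mathcal U^\perp$. The two sets of eigenvalues may interlace. A *spectral subspace* is an invariant subspace with positive gap. We write $[X,Z]=XZ-ZX$, and $c,C$ denote positive absolute constants.

### 2.1 Invariant Subspaces: Gradient Descent with a Learned Target

For $Y\in\mathbb R^{m\times L}$ with orthonormal columns and a symmetric $L\times L$ target $\Lambda$, consider
$$\ell(Y;\Lambda)=\tfrac12\|AY-Y\Lambda\|_F^2 .$$
A diagonal $\Lambda$ gives the sum of $L$ FLICKER losses. The best target, the residual, and the gradient in $Y$ are
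$$\Lambda=Y^\top AY,\qquad R=AY-Y\Lambda,\qquad G=AR-R\Lambda. \tag{1}$$

> **Algorithm 1: Self-tuned FLICKER**
>
> **Input:** orthonormal $Y_0\in\mathbb R^{m\times L}$, step size $\eta$, iterations $T$.
>
> For $t=0,\dots,T-1$:
> 1. [Servers] Return $B_k^\top B_kY_t$. [Center] Sum, and form $\Lambda_t$ and $R_t$ by (1).
> 2. [Servers] Return $B_k^\top B_kR_t$. [Center] Sum, and form $G_t$.
> 3. [Center] Let $Y_{t+1}$ be an orthonormal basis for the columns of $Y_t-\eta G_t$.
>
> **Output:** $Y_T$.

The sequence of subspaces does not depend on the bases chosen. An iteration exchanges $4KmL$ scalars, as do $L$ runs of right-vector FLICKER. The analysis rests on the following lemma.

**Lemma 1.** *Let $J$ be symmetric and commute with $A$. Then*
$$Y^\top JR-R^\top JY=[\Lambda,Y^\top JY],\tag{2}$$
$$Y^\top JG+G^\top JY=2R^\top JR+[\Lambda,[\Lambda,Y^\top JY]].\tag{3}$$
*Let $\mathcal U$ be an $L$-dimensional invariant subspace with gap $g$, let $\Pi$ project onto $\mathcal U^\perp$, and set $S=Y^\top\Pi Y$. Then*
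$$R^\top\Pi R\succeq(1-\|S\|)R^\top R,\qquad \|R\|_F^2\ge g^2\operatorname{tr}(S-S^2).\tag{4}$$

The eigenvalues of $S$ are the squared sines of the principal angles between $Y$ and $\mathcal U$. By (3), $S$ approximately follows a matrix heat equation. By (4), the remaining terms of that equation reduce the angles as long as $\|S\|<1/2$. The argument is modeled on the maximum principle for harmonic maps into convex subsets of a Grassmannian (see Jost and Xin, 1999).

Let $\Phi_t$ be the diagonal matrix of principal angles between $Y_t$ and $\mathcal U$, and let $\phi_t$ be the largest angle.

**Theorem 1.** *Let $\mathcal U$ be an invariant subspace of dimension $0<L<m$ with gap $g\ge0$. Suppose that $\phi_0<\pi/4$, and let $0<\gamma\le\cos2\phi_0$. If*
$$0<\eta\le\frac{c\,\gamma^2}{W^2\log^2(2L)},\tag{5}$$
*then Algorithm 1 satisfies $\cos2\phi_t\ge\gamma/2$ for all $t$, and*
$$\|\sin\Phi_t\|_F^2\le\Big(1-\frac{\eta\gamma g^2}{4}\Big)^t\|\sin\Phi_0\|_F^2,\qquad \sum_{t\ge0}\|R_t\|_F^2\le\frac{L}{\eta\gamma}.$$
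*For the flow $\dot Y=-(I-YY^\top)G$, the angle $\phi_t$ is nonincreasing and $\|\sin\Phi_t\|_F^2\le e^{-\gamma g^2t}\|\sin\Phi_0\|_F^2$.*

All $L$ angles may be close to $45^\circ$ at once, and neither the radius nor the step size involves the gap. For fixed $\gamma$ and $L$, accuracy $\epsilon$ takes $O((W/g)^2\log(1/\epsilon))$ iterations. FLICKER has the same order when it is given the exact eigenvalues. We make no attempt at Krylov acceleration.

**Remark 1 (The radius is optimal).** Suppose that $A$ has simple eigenvalues. Choose unit eigenvectors $u\in\mathcal U$ and $u'\in\mathcal U^\perp$, and replace $u$ by $(u+u')/\sqrt2$ in the eigenbasis of $\mathcal U$. The resulting subspace is at angle $45^\circ$ from $\mathcal U$. It is also at angle $45^\circ$ from the invariant subspace in which $u'$ replaces $u$. No procedure can return both.

**Remark 2 (The target must be updated).** Let $A=\operatorname{diag}(0,g,1)$ with $0<g<1/4$, and let the start have squared coordinates $(1-2g,g,g)$. Its angle to the first eigenvector tends to zero with $g$. Its Rayleigh quotient is $g+g^2$, so FLICKER with this target held fixed converges to the second eigenvector.

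For one vector, the step size need not depend on $\gamma$. We write $v^t$ for $Y_t$ in this case.

**Proposition 1.** *Let $L=1$ and $\eta\le1/(3W^2)$. Let $\phi_t$ be the angle between $v^t$ and an eigenspace of any dimension with gap $g$. If $\phi_t<\pi/4$, then*
$$\tan\phi_{t+1}\le(1-\eta g^2\cos2\phi_t)\tan\phi_t .$$

### 2.2 Convergence from a Random Start

The loss has a saddle point between every two eigenvectors with different eigenvalues. Gradient descent avoids strict saddles almost surely (Lee et al., 2016), but in general it can take exponential time to pass them (Du et al., 2017). This does not happen here. Write $\mu_t=\langle v^t,Av^t\rangle$ and $V_t=\|Av^t-\mu_tv^t\|^2$.

**Theorem 2.** *Suppose that $A$ is not a multiple of $I$. Let $L=1$ and $\eta\le1/(3W^2)$, and let $v^0$ be a normalized Gaussian vector. For $\delta\in(0,1)$, with probability at least $1-\delta$ there is an eigenvalue $\lambda_*$ with the following properties.*

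*(i) For every $T\ge1$,*
$$\sum_{t<T}\|Av^t-\lambda_*v^t\|^2\le\frac C\eta\log\frac{2mT}{\delta}.$$

*(ii) Let $g$ be the gap of the eigenspace of $\lambda_*$, and let $\epsilon\in(0,1)$. The angle between $v^T$ and this eigenspace is at most $\epsilon$ whenever*
$$T\ge\frac{C}{\eta g^2}\log\frac{2m}{\delta\epsilon\eta g^2}.$$

*(iii) $|\lambda_*-\mu_0|^2\le CV_0\log\{2m/(\delta\eta V_0)\}$.*

Only the gap of the selected eigenvalue appears, however crowded the rest of the spectrum is. Part (iii) shows that this eigenvalue lies near the initial Rayleigh quotient. To reach a chosen direction, we therefore need either an informative start or a different feedback rule.

### 2.3 Selection beyond 45 Degrees

Let $\lambda_1>\lambda_2>\cdots$ be the distinct eigenvalues of $A$, with eigenprojections $\Pi_j$. The *weights* of a unit vector $v^0$ are $p_j=\|\Pi_jv^0\|^2$. Set $c_j=p_1+\dots+p_j$ and $c_0=0$.

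Proposition 1 says that an eigenspace holding a majority of the weight is always selected. The next algorithm can reach any eigenspace of positive weight. Put $M=(A-\lambda_-I)/W$. The filter $(I-M)^kM^{t-k}$ peaks at the eigenvalue $1-k/t$ of $M$, which plays the role of the target. We steer $k$ using one quotient per iteration.

> **Algorithm 2: Quantile power iteration**
>
> **Input:** unit vector $v^0$, level $q\in(0,1)$, iterations $T$. Set $k=0$ and $F=\varpi=1$.
>
> For $t=0,\dots,T-1$:
> 1. Compute $Mv^t$ and $\mu=\langle v^0,Mv^t\rangle/\langle v^0,v^t\rangle$. Set $F\leftarrow F-\varpi(1-\mu)$.
> 2. If $F\ge q$, set $v^{t+1}\propto Mv^t$ and $\varpi\leftarrow\varpi\mu\frac{t+1}{t+1-k}$.
> 3. Otherwise, set $v^{t+1}\propto v^t-Mv^t$, then $\varpi\leftarrow\varpi(1-\mu)\frac{t+1}{k+1}$, $F\leftarrow F+\varpi$ and $k\leftarrow k+1$.
>
> **Output:** the unit vector $v^T$.

**Theorem 3.** *Suppose that $c_{j-1}+\kappa\le q\le c_j-\kappa$ for some $\kappa>0$, and let $g$ be the gap of the eigenspace of $\lambda_j$. Then, for all $t$,*
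$$\sin\angle(v^t,\Pi_jv^0)\le\frac{2(t+1)}{\kappa}\exp\Big(-\frac{tg^2}{2W^2}\Big).$$

The construction uses Hausdorff's binomial inversion of moments (Feller, 1971, Chapter VII). It was suggested by the probability flow of Song et al. (2021), which preserves quantiles in one dimension. Lanczos quadrature also estimates spectral distribution functions (Golub and Meurant, 2010). Algorithm 2 delivers the eigenvector in a single pass while storing three vectors and a fixed number of scalars.

**Corollary 1.** *(i) Fewer than $2/p$ parallel runs recover the direction of $\Pi_jv^0$ for every $j$ with $p_j\ge p$.*

*Suppose further that the spectrum is simple and that $v^0$ is a normalized Gaussian vector.*

*(ii) The selected index is at most $j<m$ with probability $\mathbb P\{\mathrm{Beta}(j/2,(m-j)/2)\ge q\}$, whatever the matrix.*

*(iii) With probability at least $1-\delta$, exactly $L$ successive runs recover the leading $L$ eigenvectors in order, without deflation. For accuracy $\epsilon$, an eigenvector with gap $g$ takes $O\big((W/g)^2\log\{2mW/(\delta\epsilon g)\}\big)$ iterations.*

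A full spectrum of $N$ values thus takes $N$ calls. The grid search of Wang (2026, Proposition 1) takes up to $2N-1$ calls and assumes that certain ties do not occur.

For subspaces we obtain a randomized law. Adding $\zeta I$ to the target changes $(I-YY^\top)G$ by $-2\zeta R$. Let $\zeta$ be one half of a white noise. The flow of $P=YY^\top$ then becomes the Stratonovich equation
$$dP=-(G_\perp Y^\top+YG_\perp^\top)\,dt+(RY^\top+YR^\top)\circ d\omega_t,\qquad G_\perp=(I-P)G,\tag{6}$$
where $\omega$ is a scalar Brownian motion.

**Theorem 4.** *From every start, (6) satisfies $\mathbb E\|R_t\|_F^2\le L/(4t)$. Almost surely, $P_t$ converges to the projection $P_\infty$ onto an $L$-dimensional invariant subspace, and*
$$\mathbb EP_\infty=\sum_j\Pi_jP_0\Pi_j .$$
*In particular, a unit eigenvector $u$ of a simple eigenvalue belongs to the limit with probability exactly $\|P_0u\|^2$.*

For $L=1$, this is the known energy-based model of quantum state reduction (Hughston, 1996; Adler et al., 2001). The new point is that a single scalar noise suffices for every $L$.

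## 3 Federated Community Detection

Server $k$ stores $B_k\in\{0,1\}^{n_k\times m}$, the connections between its users and $m$ shared items. The blocks stack to form $B\in\{0,1\}^{n\times m}$, with mean $Q$. We wish to recover a partition of the items into $L_2$ communities that is encoded by $L$ right singular vectors of $Q$.

BiFLICKER asks a reference server for singular values. We ask it for singular vectors instead. In a block model, the local population singular values depend on the server's size and community proportions. The row space does not, provided that every user community is present.

> **Algorithm 3: Self-tuned BiFLICKER**
>
> 1. [Reference server] Send an orthonormal $Y_0\in\mathbb R^{m\times L}$, obtained from local right singular vectors or from preliminary labels.
> 2. Run Algorithm 1 with $A=B^\top B$ for $T$ iterations.
> 3. [Center] Apply $k$-means with $L_2$ centers to the rows of $Y_T$.

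The users can be treated in the same way with $A=BB^\top$.

## 4 Theoretical Guarantee

### 4.1 Convergence of Self-Tuned FLICKER

The main difficulty is discretization. An explicit step need not decrease the largest angle, and the errors must be controlled over a number of steps that grows as the gap closes. We replace the largest angle by a trace exponential and absorb each error into the decrease achieved in the same step.

*Proof of Theorem 1.* The algorithm is unchanged by shifting $A$, or by rescaling $A$ and $\eta$ together. We may therefore assume that $0\preceq A\preceq I$ and $W=1$. Then $\|\Lambda\|,\|R\|,\|S\|\le1$ and $\|G\|\le2$. Write $E=R^\top R$ and $H=[\Lambda,[\Lambda,S]]$.

Let $\Omega\succ0$ commute with $S$, and define $|X|=\|X\Omega^{1/2}\|_F$. This norm satisfies
$$|ZX|\le\|Z\|\,|X|,\qquad |XS|\le|X|,\qquad \operatorname{tr}(\Omega X^\top X')\le|X|\,|X'|.\tag{7}$$
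Set $a=|R|^2$, $b=\operatorname{tr}(\Omega H)$ and $r=|R|^2+|G|^2+|H|^2$.

**Step 1: One iteration.** Let $\widetilde Y=Y-\eta G$. Applying (3) with $J=I$ and with $J=\Pi$ gives
$$\widetilde Y^\top\widetilde Y=I-F,\qquad F=2\eta E-\eta^2G^\top G,$$
$$\widetilde Y^\top\Pi\widetilde Y=S+\Delta_0,\qquad \Delta_0=-\eta H-2\eta R^\top\Pi R+\eta^2G^\top\Pi G.$$
Hence $\|F\|+\|\Delta_0\|\le C\eta$ and, by (7), $|F|^2+|\Delta_0|^2\le C\eta^2r$.

For small $c$ we have $\|F\|\le1/2$, so $\widetilde Y$ has full rank. Define $D=(I-F)^{-1/2}-I$. Then
$$D=\tfrac12F+F\psi(F)F,\qquad \psi(x)=\frac{(1-x)^{-1/2}-1-x/2}{x^2},$$
with $\|\psi(F)\|\le1$. In particular, $|D|\le|F|$.

Choose the basis $Y^+=\widetilde Y(I+D)$. The change in $S$ is
$$\Delta=\Delta_0+(DS+SD)+\{D\Delta_0+\Delta_0D+D(S+\Delta_0)D\}.$$
By (7),
$$\|\Delta\|\le C\eta,\qquad|\Delta|^2\le C\eta^2r,\tag{8}$$
and the term in braces contributes at most $C\eta^2r$ to $\operatorname{tr}(\Omega\Delta)$.

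For the first term, (4) gives
$$\operatorname{tr}(\Omega\Delta_0)\le-\eta b-2\eta(1-\|S\|)a+\eta^2r .$$
For the second, we use $0\preceq\Omega S\preceq\|S\|\Omega$ and $F\preceq2\eta E$:
$$2\operatorname{tr}(\Omega SD)\le\operatorname{tr}(\Omega SF)+2|F|^2\le2\eta\|S\|a+C\eta^2r .$$
Adding the three bounds yields
$$\operatorname{tr}(\Omega\Delta)\le-\eta b-2\eta(1-2\|S\|)a+C\eta^2r.\tag{9}$$

**Step 2: The error under exponential weights.** Take $\Omega=e^{pS}$ with $p\ge1$. Work in an eigenbasis of $S$, with eigenvalues $s_i\in[0,1]$, and put $w_i=e^{ps_i}$. Then
$$b=\sum_{i,j}\Lambda_{ij}^2(w_i-w_j)(s_i-s_j)\ge0 .$$
We use two scalar inequalities:
$$(\sqrt{w_i}-\sqrt{w_j})^2\le\tfrac p4(w_i-w_j)(s_i-s_j),\qquad w_j(s_i-s_j)^2\le2(w_i-w_j)(s_i-s_j).$$
The first is Cauchy–Schwarz applied to $\int_{s_j}^{s_i}\frac p2e^{ps/2}\,ds$. The second follows from $1-e^{-px}\ge x/2$ on $[0,1]$.

Multiplying by $\Lambda_{ij}^2$ and summing gives
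$$\|[\Lambda,\Omega^{1/2}]\|_F^2\le pb,\qquad |[\Lambda,S]|^2\le2b .$$
The first bound implies that $|X\Lambda|\le|X|+\|X\|\sqrt{pb}$ for every $X$. Apply this with $X=R$ to bound $|G|$, and with $X=[\Lambda,S]$ to bound $|H|$. We obtain
$$r\le C(a+pb).\tag{10}$$

**Step 3: The angles stay below $45^\circ$.** Choose $p=4\log(2L)/\gamma$, so that $p\gamma\ge1$. We show by induction that $\operatorname{tr}e^{pS_t}\le\operatorname{tr}e^{pS_0}$. This hypothesis implies $\|S_t\|\le\|S_0\|+(\log L)/p$, and hence
$$\cos2\phi_t=1-2\|S_t\|\ge\gamma/2 .$$

By (5) and (8), $p\|\Delta\|\le1$, so $e^{p\Delta}\preceq I+p\Delta+p^2\Delta^2$. The Golden–Thompson inequality $\operatorname{tr}e^{X+Z}\le\operatorname{tr}(e^Xe^Z)$, together with (8)–(10), gives
$$\begin{aligned}\operatorname{tr}e^{pS_{t+1}}-\operatorname{tr}e^{pS_t}&\le p\operatorname{tr}(\Omega\Delta)+p^2|\Delta|^2\\&\le-p\eta(b+\gamma a)+Cp^2\eta^2(a+pb).\end{aligned}$$
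Condition (5) ensures that $Cp^2\eta\le1$. Since $p\gamma\ge1$, the right-hand side is nonpositive. This completes the induction.

**Step 4: The rate.** Now take $\Omega=I$, so that $b=0$ and $a=\|R\|_F^2$. We have $\|G\|_F\le2\|R\|_F$, and (2) gives $\|H\|_F\le4\|R\|_F$. Thus $r\le Ca$. By (9), Step 3 and (5),
$$\operatorname{tr}S_{t+1}\le\operatorname{tr}S_t-\tfrac12\eta\gamma\|R_t\|_F^2 .$$
Summing over $t$ and using $\operatorname{tr}S_0\le L/2$ bounds the residuals. Since $\|S_t\|\le1/2$, (4) gives $\|R_t\|_F^2\ge\frac12g^2\operatorname{tr}S_t$, and the geometric rate follows.

**Step 5: The flow.** Since $Y^\top G=E$, identity (3) gives $\dot S=-H-2R^\top\Pi R+ES+SE$. Consequently,
$$\operatorname{tr}(\Omega\dot S)\le-b-2(1-2\|S\|)a .$$
As long as $\|S\|\le1/2$, the quantity $\operatorname{tr}e^{pS}$ is therefore nonincreasing for every $p\ge1$. Letting $p\to\infty$ shows that $\|S\|$ is nonincreasing, so it never reaches $1/2$. Taking $\Omega=I$ then gives $\frac d{dt}\operatorname{tr}S\le-\gamma g^2\operatorname{tr}S$. ∎

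### 4.2 Consistency of Self-Tuned BiFLICKER

**Assumption 1.**

(i) The entries of $B$ are independent Bernoulli variables with means $Q_{ij}\le\theta_0$, and $(n+m)\theta_0\ge\log(n+m)$.

(ii) The matrix $V\in\mathbb R^{m\times L}$ consists of right singular vectors of $Q$, not necessarily the leading ones. Its span has gap $g>0$ for $Q^\top Q$.

(iii) The rows of $V$ are constant on each item community. Each community has at least $\rho m$ items, and rows from different communities are at least $\rho/\sqrt m$ apart.

Define the noise level $\nu=\sqrt{(n+m)\theta_0}$ and the relative error $\varepsilon=\nu(\|Q\|+\nu)/g$. As in Wang (2026), $k$-means refers to a global minimizer of its objective.

**Theorem 5.** *Suppose that Assumption 1 holds and that $\sqrt L\,\varepsilon\le c\gamma$ for some $\gamma\in(0,1]$. Let $\eta$ satisfy (5) with a sufficiently small constant, and let $T\ge C(\eta\gamma g^2)^{-1}\log(1/\varepsilon)$. With probability at least $1-(n+m)^{-1}$, Algorithm 3 misclassifies at most a fraction*
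$$CL\varepsilon^2/\rho^3$$
*of the items. This holds simultaneously for every $Y_0$ whose largest angle $\phi$ to $V$ satisfies $\cos2\phi\ge\gamma$.*

The start may therefore depend on the data in any way. We give two examples.

*The block model of Wang (2026).* Under the assumptions of that paper's Theorem 3, its Lemma S2 verifies Assumption 1(ii)–(iii) with $g\asymp\|Q\|^2\asymp nm\theta_0^2$. Theorem 5 gives the same item misclustering rate, $(n+m)/(nm\theta_0)$.

Suppose that each user community makes up at least a fixed fraction of server $k$. Applying (S4) below to $B_k$ shows that its leading right singular subspace is an admissible start once $n_k\theta_0$ exceeds a constant. The server need not hold a constant fraction of the users, and its proportions need not match the global ones.

A Gaussian start would fail in this model. Here $\sigma_L(B)\asymp\sigma_1(B)$ and $\sigma_{L+1}(B)^2/\sigma_1(B)^2=O_P(1/\log n)$, so
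$$\mu_0^2+V_0=\|Av^0\|^2=\sigma_1(B)^4\,O_P(m^{-1}+\log^{-2}n).$$
With $\eta\asymp\sigma_1(B)^{-4}$, Theorem 2(iii) gives $\lambda_*=o_P(\sigma_1(B)^2)$. The selected vector is a noise direction.

*Crossing partitions.* In the first example the subspace is the leading one, so orthogonal iteration would also find it. Suppose instead that the items are divided in several ways, such as by language, era and genre:
$$Q=\frac{\theta_0}2\Big(\mathbf 1\mathbf 1^\top+\sum_l\beta_lx_ly_l^\top\Big),\qquad \sum_l\beta_l\le1 .$$
Here $\{x_l\}$ and $\{y_l\}$ are orthogonal families of balanced sign vectors, and the $\beta_l\in(0,1)$ are distinct. The partition $y_l$ of interest may lie anywhere in the spectrum.

A preliminary labeling with error fraction $e<1/2$ has cosine $1-2e$ with $y_l$. Under the noise condition of Theorem 5, any labeling with
$$e<\tfrac12(1-2^{-1/2})\approx14.6\%$$
is therefore refined correctly, even if its errors are adversarial. This uses one vector and requires neither $\beta_l$ nor its rank.

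## Supplementary Material

In Sections S1–S3 we shift and rescale so that $0\preceq A\preceq I$ and $W=1$.

### S1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Put $N=Y^\top JR=Y^\top JAY-Y^\top JY\Lambda$. Since $JA$ is symmetric, subtracting the transpose gives (2). Using $AY=R+Y\Lambda$, we have
$$Y^\top JG=(AY)^\top JR-N\Lambda=R^\top JR+[\Lambda,N].$$
Adding the transpose and applying (2) gives (3).

Let $P=YY^\top$. The two subspaces have equal dimension, so $\|(I-\Pi)(I-P)\|^2=\|S\|$. Since $R=(I-P)R$, the first part of (4) follows.

Finally, work in an eigenbasis of $A$ adapted to $\mathcal U\oplus\mathcal U^\perp$, with eigenvalues $\alpha_i$. Then
$$2\|R\|_F^2=\|[A,P]\|_F^2=\sum_{i,j}(\alpha_i-\alpha_j)^2P_{ij}^2\ge2g^2\|\Pi P(I-\Pi)\|_F^2 .$$
The last squared norm equals $\operatorname{tr}(S-S^2)$. ∎

For $L=1$, let $p_{t,i}=\|\Pi_iv^t\|^2$. These weights define a distribution on the eigenvalues with mean $\mu_t$ and variance $V_t$. The update is
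$$p_{t+1,i}=\frac{p_{t,i}\,\varphi(\lambda_i-\mu_t)}{Z_t},\qquad\varphi(s)=(1-\eta s^2)^2,\tag{S1}$$
where $Z_t$ is the normalizing constant.

*Proof of Proposition 1.* We may assume that $\phi_t>0$. Let $d$ be the distance from $\mu_t$ to the chosen eigenvalue, and let $\bar d$ be the weighted average distance from $\mu_t$ to the others.

Because $\mu_t$ is the mean, $d\le\bar d\tan^2\phi_t$. The triangle inequality gives $d+\bar d\ge g$. Hence
$$\bar d^{\,2}-d^2=(\bar d+d)^2\,\frac{\bar d-d}{\bar d+d}\ge g^2\cos2\phi_t .$$
For $\eta\le1/3$, the function $\varphi$ is concave on $[0,1]$. Jensen's inequality and (S1) give
$$\frac{\tan\phi_{t+1}}{\tan\phi_t}\le\frac{1-\eta\bar d^{\,2}}{1-\eta d^2}\le1-\eta(\bar d^{\,2}-d^2).\qquad∎$$

### S2 Proof of Theorem 2

We embed the start in a one-parameter family. The iteration stretches this family at a rate given by the loss, while its total length can grow only linearly.

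**Step 1: Stretching.** Fix $z\ne0$ and start from $v^0(x)\propto e^{xA}z$. Primes denote derivatives in $x$. Up to normalization, the component of $v^t(x)$ at eigenvalue $\lambda$ is that of $z$ multiplied by
$$e^{x\lambda}\prod_{s<t}\{1-\eta(\lambda-\mu_s(x))^2\}.$$
The logarithmic derivative of this factor is
$$h_t(\lambda)=\lambda+\sum_{s<t}\mu_s'\,\frac{2\eta(\lambda-\mu_s)}{1-\eta(\lambda-\mu_s)^2},$$
and $\mu_t'=2\operatorname{Cov}_t(\lambda,h_t(\lambda))$, with covariance taken under the weights $p_{t,i}$.

Put $a_t=1+2\eta\sum_{s<t}\mu_s'$, and suppose that $\mu_s'\ge0$ for $s<t$. Each fraction above has slope at least $2\eta$ in $\lambda$, so $h_t$ has slope at least $a_t$ on $[0,1]$. Therefore $\mu_t'\ge2a_tV_t\ge0$.

By induction, $a_{t+1}\ge a_t(1+4\eta V_t)$ for all $t$. Since $4\eta V_t\le1/3$,
$$\log a_T(x)\ge3\eta\sum_{t<T}V_t(x).$$
On the other hand, $\mu_s\in[0,1]$ implies $\int_0^{x_0}a_T(x)\,dx\le x_0+2\eta T$.

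**Step 2: Cumulative loss.** Let $z\sim\mathcal N(0,I_m)$. Let $x$ be independent of $z$ and uniform on $[0,x_0]$, where $x_0=\delta_1/\sqrt m$ and $\delta_1\in(0,1)$. By Markov's inequality,
$$3\eta\sum_{t<T}V_t(x)\le\log\frac{(1+T)\sqrt m}{\delta_1^2}$$
except with probability $\delta_1$.

The Kullback–Leibler divergence of $\mathcal N(0,I)$ from $\mathcal N(0,e^{2xA})$ is $\frac12\operatorname{tr}(e^{-2xA}-I+2xA)\le mx^2$. By Pinsker's inequality, their total variation distance is at most $\delta_1$. The displayed bound therefore holds for the untilted start, except with probability $2\delta_1$.

Apply this with $T=2^j$ and $\delta_1=\delta2^{-j-2}$ for all $j\ge0$. With probability at least $1-\delta$,
$$\eta\sum_{t<T}V_t\le C\ell_T\quad\text{for all }T\ge1,\qquad\ell_T=\log(2mT/\delta).\tag{S2}$$
We work on this event.

**Step 3: The limit.** For each $T$, some index $i$ has $p_{T,i}\ge p_{0,i}>0$. Call its eigenvalue $\lambda_{(T)}$. In (S1), we have $\varphi(s)\le e^{-2\eta s^2}$, and Jensen's inequality gives $Z_t\ge(1-\eta V_t)^2\ge e^{-4\eta V_t}$. Multiplying over $t<T$ yields
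$$\sum_{t<T}(\lambda_{(T)}-\mu_t)^2\le2\sum_{t<T}V_t\le C\ell_T/\eta.\tag{S3}$$

Comparing (S3) at $T$ and $2T$ gives $|\lambda_{(T)}-\lambda_{(2T)}|\le C\sqrt{\ell_T/(\eta T)}$. These bounds are summable along powers of two. Thus $\lambda_{(2^j)}$ converges to an eigenvalue $\lambda_*$, and
$$|\lambda_{(T)}-\lambda_*|\le C\sqrt{\ell_T/(\eta T)}\qquad\text{for }T=2^j.$$
Since $\|Av^t-\lambda_*v^t\|^2=V_t+(\mu_t-\lambda_*)^2$, part (i) follows for powers of two. Rounding up gives it for every $T$.

Let $\phi_t$ be the angle to the eigenspace of $\lambda_*$. Then $\|Av^t-\lambda_*v^t\|^2\ge g^2\sin^2\phi_t$. By (i), some $t\le C(\eta g^2)^{-1}\log\{2m/(\delta\eta g^2)\}$ has $\sin^2\phi_t\le1/4$. From then on, Proposition 1 contracts $\tan\phi_t$ by a factor of at most $1-\eta g^2/2$ per step. This proves (ii).

**Step 4: Location of the limit.** Let $X=(\lambda-\mu_t)^2$. The function $X\mapsto(1-\eta X)^2$ has slope in $[-2\eta,-\eta]$, and $5/6\le Z_t\le1$. Therefore
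$$V_{t+1}\le V_t+\frac{\operatorname{Cov}_t(X,(1-\eta X)^2)}{Z_t}\le V_t-\eta\operatorname{Var}_tX,$$
$$|\mu_{t+1}-\mu_t|=\frac{|\operatorname{Cov}_t(\lambda,(1-\eta X)^2)|}{Z_t}\le3\eta\sqrt{V_t\operatorname{Var}_tX}.$$
The first line gives $\eta\sum_t\operatorname{Var}_tX\le V_0$. The second line, Cauchy–Schwarz and (S2) then give $|\mu_t-\mu_0|^2\le CV_0\ell_T$ for $t\le T$.

Take $T=\lceil1/(\eta V_0)\rceil$. By (i), some $t<T$ has $|\mu_t-\lambda_*|^2\le CV_0\ell_T$. This proves (iii). ∎

### S3 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Draw an index $i$ with probability $p_i$, and toss a coin with heads probability $\lambda_i$ repeatedly. Let $N_t$ count the tails in the first $t$ tosses. Define
$$\varpi_t(k)=\mathbb P(N_t=k)=\binom tk\langle v^0,(I-A)^kA^{t-k}v^0\rangle .$$
Let $F_t$ be the distribution function of $N_t$, and let $k_t=\min\{k:F_t(k)\ge q\}$. Note that $\varpi_t(k_t)>0$.

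We claim that at the start of iteration $t$,
$$k=k_t,\qquad F=F_t(k_t),\qquad \varpi=\varpi_t(k_t),\qquad v^t\propto(I-A)^{k_t}A^{t-k_t}v^0 .$$
This holds at $t=0$. If it holds at $t$, then $\mu=\mathbb P(N_{t+1}=k\mid N_t=k)$. Hence
$$F_{t+1}(k)=F_t(k)-\varpi_t(k)(1-\mu),$$
$$\varpi_{t+1}(k)=\frac{t+1}{t+1-k}\,\varpi_t(k)\mu,\qquad \varpi_{t+1}(k+1)=\frac{t+1}{k+1}\,\varpi_t(k)(1-\mu).$$
Since $N_t\le N_{t+1}\le N_t+1$, we have $k_{t+1}\in\{k,k+1\}$. Moreover, $k_{t+1}=k$ exactly when $F_{t+1}(k)\ge q$. These are the updates of Algorithm 2, so the claim follows.

Put $\beta=e^{-tg^2/2}$. We may assume that $\beta\le\kappa/2$, since the bound is otherwise trivial. Given $i$, Hoeffding's inequality bounds by $\beta$ the probability of each one-sided deviation of $N_t$ by $tg/2$ from $x_i=t(1-\lambda_i)$. Thus
$$\mathbb P(N_t<x_j+tg/2)\ge c_j-\beta\ge q,\qquad \mathbb P(N_t\le x_j-tg/2)\le c_{j-1}+\beta<q .$$
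It follows that $|k_t-x_j|<tg/2$. In particular, $f_i:=\mathbb P(N_t=k_t\mid i)\le\beta$ for $i\ne j$.

By the definition of $k_t$,
$$q\le c_{j-1}+p_j\mathbb P(N_t\le k_t\mid j)+\beta,\qquad 1-q\le1-c_j+p_j\mathbb P(N_t\ge k_t\mid j)+\beta .$$
Both terms containing $p_j$ are therefore at least $\kappa/2$. The binomial law is unimodal, so $f_j$ is the largest point mass in at least one of these two tails. Hence $p_jf_j\ge\kappa/\{2(t+1)\}$.

Finally, $v^t\propto\sum_if_i\Pi_iv^0$. The tangent of its angle to $\Pi_jv^0$ is at most $\beta/(\sqrt{p_j}f_j)\le2(t+1)\beta/\kappa$. ∎

*Proof of Corollary 1.* For (i), use the multiples of $p/2$ in $(0,1)$ as levels. Every interval $[c_{j-1},c_j]$ of length at least $p$ contains one of them with margin $p/4$.

For (ii), the selected index is at most $j$ exactly when $c_j\ge q$, apart from a null event. The variable $c_j$ has the stated Beta law.

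For (iii), a fixed unit vector $u$ satisfies $\mathbb P(|\langle u,v^0\rangle|<s/\sqrt m)\le s$. With probability at least $1-\delta$, the weights $p_1,\dots,p_L$ are therefore all at least $2\kappa_0$, where $\kappa_0=\delta^2/(2mL^2)$.

Use the same $v^0$ in every run, and denote the outputs by $\hat u_i$. Give run $j$ the level
$$q_j=\kappa_0+\sum_{i<j}\langle\hat u_i,v^0\rangle^2,$$
and run it to accuracy $\min\{\epsilon,\kappa_0/(2L)\}$. Each earlier weight is then known to within $\kappa_0/(2L)$, so $q_j-c_{j-1}\in[\kappa_0/2,3\kappa_0/2]$. Theorem 3 applies inductively with margin $\kappa_0/2$. ∎

### S4 Proof of Theorem 4

Both vector fields in (6) are smooth functions of $P$, tangent to the compact manifold of rank-$L$ projections. The solution therefore exists for all time and stays on this manifold. The noise field is $\xi=AP+PA-2PAP$.

In an orthonormal basis adapted to $P$, write
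$$A=\begin{pmatrix}\Lambda&R^\top\\R&D\end{pmatrix},\qquad \xi=\begin{pmatrix}0&R^\top\\R&0\end{pmatrix},\qquad G_\perp=DR-R\Lambda,\qquad E=R^\top R,$$
where $R$ and $G_\perp$ now denote their nonzero blocks. Direct multiplication gives
$$A\xi+\xi A-2\xi AP-2PA\xi=\begin{pmatrix}-2E&G_\perp^\top\\G_\perp&2RR^\top\end{pmatrix},\qquad [A,[A,P]]=\begin{pmatrix}2E&G_\perp^\top\\G_\perp&-2RR^\top\end{pmatrix}.$$
One half of the first matrix is the Itô correction. Thus (6) is equivalent to
$$dP=-\tfrac12[A,[A,P]]\,dt+\xi\,d\omega_t .$$
Since $\Pi_j[A,[A,P]]\Pi_j=0$, each $\Pi_jP_t\Pi_j$ is a bounded martingale.

Let $f=\|R\|_F^2=\operatorname{tr}(A^2P)-\operatorname{tr}(APAP)$. Its first term is a martingale. By Itô's formula, the drift of $f$ is
$$\begin{aligned}\operatorname{tr}(APA[A,[A,P]])-\operatorname{tr}(A\xi A\xi)&=\{2\operatorname{tr}(\Lambda R^\top DR)-2\operatorname{tr}E^2\}-\{2\operatorname{tr}(\Lambda R^\top DR)+2\operatorname{tr}E^2\}\\&=-4\operatorname{tr}E^2\le-4f^2/L .\end{aligned}$$
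Hence $\frac d{dt}\mathbb Ef\le-4(\mathbb Ef)^2/L$, which gives $\mathbb Ef_t\le L/(4t)$.

The process $f_t$ is a nonnegative supermartingale with vanishing mean, so $f_t\to0$ almost surely. Since $2f=\sum_{i,j}(\lambda_i-\lambda_j)^2\|\Pi_iP\Pi_j\|_F^2$, the off-diagonal blocks of $P_t$ tend to zero. The diagonal blocks converge almost surely and keep their means. This proves the theorem. ∎

### S5 Proof of Theorem 5

We use two results of Lei and Rinaldo (2015).

- *Theorem 5.2.* Consider a graph on $N$ nodes with independent edges of probability at most $\theta_0$, where $N\theta_0\ge\log N$. With probability at least $1-N^{-1}$, its centered adjacency matrix has norm at most $C\sqrt{N\theta_0}$.
- *Lemma 5.3.* Suppose that the rows of $V$ are constant on communities, with distinct values at least $d$ apart. Then exact $k$-means on the rows of $Y$ misclassifies at most $16\|Y-V\|_F^2/d^2$ nodes, provided that this number is smaller than every community size.

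The first result, applied to the bipartite graph, gives $\|B^\top B-Q^\top Q\|\le C\varepsilon g\le g/4$ with the stated probability. The rest of the argument is deterministic.

Let $\widehat V$ contain the right singular vectors of $B$ with the same indices as those in $V$. By Weyl's inequality, its span has gap at least $g/2$. Eigenpairs $(\hat\alpha_i,\hat u_i)$ of $B^\top B$ and $(\alpha_j,u_j)$ of $Q^\top Q$ satisfy
$$(\hat\alpha_i-\alpha_j)\,\hat u_i^\top u_j=\hat u_i^\top(B^\top B-Q^\top Q)u_j .$$
Square this identity and sum over the selected $j$ and the unselected $i$. Since $|\hat\alpha_i-\alpha_j|\ge3g/4$ for these pairs,
$$\|\sin\Phi(\widehat V,V)\|_F\le C\sqrt L\,\varepsilon.\tag{S4}$$

The sine of the largest angle is the operator-norm distance between the two projections. For small $c$, every admissible start therefore has $\cos2\phi\ge\gamma/2$ relative to $\widehat V$. Theorem 1 and the choice of $T$ give $\|\sin\Phi(Y_T,\widehat V)\|_F^2\le L\varepsilon^2$.

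Together with (S4), this yields $\|Y_T-VO\|_F^2\le CL\varepsilon^2$ for some orthogonal matrix $O$. The second cited result bounds the misclassified fraction by $CL\varepsilon^2/\rho^2$ whenever this quantity is below $\rho$. Otherwise, the bound in the theorem is at least one and holds trivially. ∎
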